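# Learning from Fallible Explanations under Every Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive inference of recursive functions with a partial explanation as additional information is investigated. Jain and Sharma proved that explanations of higher density allow more to be learned. Their theorem assumes that explanations are never wrong and that the encoding of experiments is fixed, and they left the removal of these assumptions open. Both are removed here, simultaneously. It is shown that for every real $d\in(0,1]$ there is a single class of $\{0,1\}$-valued functions with two properties. Under every recursive encoding, it can be identified from any explanation that is right on a set of density $d$ and arbitrary elsewhere. Under no recursive encoding can it be identified from error-free explanations of a smaller density, even behaviorally and with a bounded number of anomalies.

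Explanations are then graded by the densities of both their right and their wrong predictions. For rational densities, the resulting encoding-independent criteria are completely classified. One grade is at least as useful as another exactly when it is at least as good in both recall and precision. For a fixed encoding, the order is shown to be different.

# 1 Introduction

Imagine a scientist who inherits a theory of some phenomenon and sets out to replace it by a correct one. The old theory predicts some experiments rightly, some wrongly, and is silent about the rest. The scientist performs the experiments one after another, consults the old theory, and announces new theories from time to time. In Gold's model [Gol67], the phenomenon is a recursive function, a theory is a program, and the scientist is a machine. The machine **Ex**-*identifies* the function if its announcements settle on a correct program.

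Jain and Sharma [JS91] added the inherited theory to this model, calling it a *partial explanation*. They measured its quality by the density of the set of experiments that it predicts. Their central result is a hierarchy: for $d_1<d_2$, some class of functions is identifiable from explanations of density $d_2$ but not from explanations of density $d_1$.

They closed with two objections to their model. First, their explanations may be silent but never wrong. Second, density depends on how the experiments are numbered. Their separations are indeed sensitive to the numbering: a suitable renumbering turns a useless explanation for one of their classes into a useless explanation of density one.

We show that the hierarchy survives both objections together. For every real threshold $d$, one class of functions has exactly that threshold under all recursive encodings. At the threshold, the class is identifiable however badly the explanation behaves where it is not right. Below the threshold, it is not identifiable even from error-free, evenly spread explanations (Corollary 1). This holds for experiments with two outcomes, and also for $d<1/2$, where an explanation may do worse than a coin.

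Our main result, Theorem 2, is more general. Suppose an explanation is right with density at least $d$ and wrong with density at most $e$. Call $d$ its *recall* and $d/(d+e)$ its *precision*. We show that an advantage in either quantity yields a separation under all encodings. For rational densities, nothing else does. We also show that evenly spread explanations, and error-free explanations, have advantages that no encoding removes (Theorems 3 and 4). For a fixed encoding, we find that the density of errors takes the place of precision (Theorem 5).

We mention the closest other work. Case, Kaufmann, Kinber, and Kummer [CKKK97] study fallible additional information in the form of frequency computations and restricted trees, whose guarantees are combinatorial rather than asymptotic. Royer [Roy86] and Fulk and Jain [FJ94] study approximations as the output of a learner. Hirschfeldt, Jockusch, McNicholl, and Schupp [HJMS16] compare silence with error in approximations to nonrecursive sets. Astor [Ast15] makes density itself invariant under recursive permutations. We keep ordinary density and make the separations invariant, in the spirit of the robust separations of Fulk [Ful11] and Jain [Jai99]. We know of no earlier solution to either problem of [JS91].

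Three ingredients of our proofs are borrowed. The first is identification from an upper bound on program size, due to Freivalds and Wiehagen [FW79]; see also Hoyrup and Rojas [HR14] on programs as carriers of such bounds. The second is the finite extension method for defeating learners [BB75, CS83]. The third is Barzdin's device of guessing the upper density of an r.e. set to within a small error (see [DJS13, Theorem 3.4]).

# 2 Notation

Recursion theoretic notation follows [Rog67]. We fix an acceptable programming system $\varphi$ with a complexity measure $\Phi$. $\mathcal R$ is the class of total recursive functions, and $\mathcal R_{0,1}$ is its subclass of $\{0,1\}$-valued functions. $\mathrm{MinProg}(f)$ is the least program for $f$. The letters $\eta,\theta$ denote partial functions. We write $\eta=^a f$ if the two differ on at most $a$ arguments, where $a=*$ means finitely many. Intervals are sets of natural numbers, except when they are ranges of densities or proportions.

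$f|^n$ is the sequence $(f(0),\dots,f(n))$. A *string* $\sigma$ is a finite sequence of zeros and ones, regarded as a function on $[0,|\sigma|)$. We put

$$\mathrm{Right}(\eta,f)=\{x\mid \eta(x)\downarrow=f(x)\},\qquad \mathrm{Wrong}(\eta,f)=\{x\mid \eta(x)\downarrow\neq f(x)\}.$$

An *encoding* is a recursive permutation of $\mathbb N$. We fix a noneffective list $\pi_0,\pi_1,\dots$ of all encodings, and write $\mathcal C\circ\pi=\{f\circ\pi\mid f\in\mathcal C\}$. Proofs of theorems end with ■, and other proofs with □.

# 3 Function Inference

## 3.1 Fundamental Paradigms

A *machine* $\mathbf M$ computes a conjecture $\mathbf M(p,f|^n)$ from a program $p$ and a finite sequence of data. As usual, machines may be assumed total. We fix a noneffective list $\mathbf M_0,\mathbf M_1,\dots$ of all machines.

**Definition 1** [Gol67, BB75, CS83] Let $a\in\mathbb N\cup\{*\}$.

(a) $\mathbf M$, given $p$, $\mathbf{Ex}^a$-*identifies* $f$ iff $\mathbf M(p,f|^n)$ converges to a program $c$ with $\varphi_c=^a f$.

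(b) $\mathbf M$, given $p$, $\mathbf{Bc}^a$-*identifies* $f$ iff $\varphi_{\mathbf M(p,f|^n)}=^a f$ for all but finitely many $n$.

(c) $\mathbf{Ex}^a$ and $\mathbf{Bc}^a$ consist of the classes $\mathcal C\subseteq\mathcal R$ so identified by a single machine that ignores $p$.

A superscript $0$ is dropped. By [CS83], $\mathcal R\in\mathbf{Bc}^*$ and

$$\mathbf{Ex}\subset\mathbf{Ex}^1\subset\cdots\subset\mathbf{Ex}^*\subset\mathbf{Bc}\subset\mathbf{Bc}^1\subset\cdots.$$

The letters $\mathbf I,\mathbf J$ range over the criteria in this chain, which excludes $\mathbf{Bc}^*$. The inclusions come from transformations of machines, so they also hold in the presence of additional information.

**Definition 2** [Roy86] For finite nonempty $D$, let $\mathbf d(A;D)=\mathrm{card}(A\cap D)/\mathrm{card}(D)$. The *density* and the *uniform density* of $A$ are

$$\mathbf d(A)=\liminf_n \mathbf d(A;[0,n]),\qquad \mathbf{ud}(A)=\lim_n\ \inf_{y-x\ge n}\mathbf d(A;[x,y]).$$

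The upper versions are $\overline{\mathbf d}(A)=1-\mathbf d(\mathbb N-A)$ and $\overline{\mathbf{ud}}(A)=1-\mathbf{ud}(\mathbb N-A)$.

**Definition 3** [JS91]

(a) $\eta$ is $d$-*conforming* with $f$ iff $\eta\subseteq f$ and $\mathbf d(\mathrm{domain}(\eta))\ge d$. Using $\mathbf{ud}$ instead gives $d$-*uniform conforming*.

(b) $\mathcal C\in\mathbf{Ap}^d\mathbf I$ iff some machine $\mathbf I$-identifies every $f\in\mathcal C$, given any $p$ such that $\varphi_p$ is $d$-conforming with $f$. Using $d$-uniform conforming instead gives $\mathbf{UAp}^d\mathbf I$.

**Theorem 1** [JS91, Theorems 3, 2, and 4] *Let $l\in\mathbb N$.*

*(a) If $0\le d_1<d_2\le1$, then $\mathbf{Ap}^{d_2}\mathbf{Ex}-\mathbf{UAp}^{d_1}\mathbf{Bc}^l\neq\emptyset$.*

*(b) If $0<d\le1$, then $\mathbf{UAp}^{d}\mathbf{Ex}-\mathbf{Ap}^{1}\mathbf{Bc}^l\neq\emptyset$.*

*(c) If $\mathbf I\not\subseteq\mathbf J$, then $\mathbf I-\mathbf{UAp}^1\mathbf J\ne\emptyset$.*

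We shall strengthen parts (a) and (b). Part (c) is used only in Corollaries 2 and 3.

## 3.2 Fallible Additional Information

Let $\Delta$ be the set of pairs of reals $(d,e)$ with $d>0$, $e\ge0$, and $d+e\le1$. Throughout, $u=(d,e)$ and $v=(d',e')$ denote points of $\Delta$. The letters $\mathbf X,\mathbf Y$ range over $\{\mathbf{Ap},\mathbf{UAp}\}$.

**Definition 4** $\eta$ is $u$-*conforming* with $f$ iff

$$\mathbf d(\mathrm{Right}(\eta,f))\ge d\quad\text{and}\quad\overline{\mathbf d}(\mathrm{Wrong}(\eta,f))\le e.$$

Using $\mathbf{ud}$ and $\overline{\mathbf{ud}}$ gives $u$-*uniform conforming*. The criteria $\mathbf X^u\mathbf I$, also written $\mathbf X^{d,e}\mathbf I$, are defined from these notions as in Definition 3(b).

For $e=1-d$, the second condition follows from the first. Thus $\mathbf{Ap}^{d,1-d}\mathbf I$ allows unrestricted errors, and is the criterion proposed for study in [JS91, Section 5].

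**Definition 5** For a criterion $\mathbf K$, let $\mathbf{Inv}(\mathbf K)=\{\mathcal C\mid \mathcal C\circ\pi\in\mathbf K\text{ for every encoding }\pi\}$.

Encodings of outcomes need no separate treatment. Applying a recursive permutation to the values of $\eta$ and $f$ changes neither $\mathrm{Right}$ nor $\mathrm{Wrong}$.

**Definition 6** $u\sqsubseteq v$ iff $d\le d'$ and $d/(d+e)\le d'/(d'+e')$.

So $u\sqsubseteq v$ says that $v$ is at least as good as $u$ in both recall and precision. The next proposition shows that an explanation of grade $v$ can then be diluted to grade $u$.

**Proposition 1** *Suppose $u\sqsubseteq v$ and $u$ is not an irrational multiple of $v$. Then*

*(a) $\mathbf{Ap}^u\mathbf I\subseteq\mathbf{UAp}^v\mathbf I$; and*

*(b) $\mathbf{Inv}(\mathbf X^u\mathbf I)\subseteq\mathbf{Inv}(\mathbf X^v\mathbf I)$.*

**Proof of Proposition 1:** There is a rational $\lambda=s/t\in(0,1]$ with $\lambda d'\ge d$ and $\lambda e'\le e$. Take $d/d'$ if it is rational. Otherwise $d/d'<1$ and $(d/d')e'<e$, so a slightly larger rational will do. If $\lambda=1$, both parts are immediate. Assume $s<t$.

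(a) Let $\eta$ be $v$-uniform conforming with $g$. Restrict $\eta$ to the union of the intervals $[n^2,(n+1)^2)$ with $n\bmod t<s$. This union has limiting density $\lambda$. The $n$th interval has length $o(n^2)$, and in it $\eta$ is right with density at least $d'-o(1)$ and wrong with density at most $e'+o(1)$. So the restriction is $(\lambda d',\lambda e')$-conforming, and hence $u$-conforming, with $g$. A program for it can be computed from one for $\eta$.

(b) Let $G=\{x\mid x\bmod t<s\}$. Let $\rho$ map $G$ increasingly onto the numbers that are not powers of two, and map $\mathbb N-G$ increasingly onto the powers of two. For an interval $D$ of length $L$, the set $\rho(D\cap G)$ differs in $O(\log L)$ elements from an interval of length $\lambda L+O(\log L)$. The constants do not depend on $D$, and the second interval can be taken to start at $0$ if $D$ does.

Hence, if $\eta$ is $v$-conforming with $g$, the restriction of $\eta\circ\rho$ to $G$ is $u$-conforming with $g\circ\rho$. The same holds for uniform conformity. To identify $g\in\mathcal C\circ\pi$, run a machine for $\mathcal C\circ\pi\circ\rho$ on $g\circ\rho$ with this restriction, and compose its conjectures with $\rho^{-1}$. □

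**Definition 7** A *tree* is a nonempty recursive set $T$ of strings, closed under prefixes, in which every string has two incomparable extensions. $[T]$ is the set of total functions all of whose prefixes lie in $T$.

Each class used in [JS91] for Theorem 1(a) and (b) contains $[T]\cap\mathcal R$ for some tree $T$. The standard diagonalization against $\mathbf{Ex}$ shows that no such class tolerates unrestricted errors when $d\le1/2$.

**Proposition 2** *For every tree $T$, $[T]\cap\mathcal R\notin\mathbf{UAp}^{1/2,1/2}\mathbf{Ex}$.*

**Proof of Proposition 2:** Given $\mathbf M$, define $\varphi_p$ in stages by the recursion theorem. A stage starts with $\sigma\in T$ of even length, initially empty. Let $g_0,g_1\in[T]$ be the leftmost branches through two incomparable extensions of $\sigma$. For $x=|\sigma|,|\sigma|+2,\dots$ in turn, set $\varphi_p(x)=g_0(x)$ and $\varphi_p(x+1)=g_1(x+1)$. As soon as $\mathbf M(p,g_j|^{x+1})\ne\mathbf M(p,\sigma)$ for some $j$, start the next stage with $g_j|^{x+1}$.

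If every stage ends, let $f$ be the union of the strings $\sigma$. If some stage never ends, let $f$ be one of its $g_0,g_1$ that $\mathbf M(p,\sigma)$ does not compute. In both cases $f\in[T]\cap\mathcal R$, and $\mathbf M$, given $p$, fails on $f$. Yet for every $x$, $\varphi_p$ agrees with $f$ on at least one of $2x$ and $2x+1$. □

## 3.3 Two Lemmas

In view of Proposition 2, we need classes of a different kind. We shall build functions for which every good explanation is so large that it reveals a bound on a program for the function. Let

$$\beta(p)=\max(\{0\}\cup\{\varphi_c(x)\mid c,x\le p\text{ and }\varphi_c(x)\downarrow\}).$$

The function $\beta$ is nondecreasing and is the limit of a recursive approximation $\beta_n$.

**Definition 8** A program $p$ is *short for* $f$ iff $\beta(p)<\mathrm{MinProg}(f)$.

**Lemma 1** (Based on [FW79]) *Let $\rho$ be an encoding and let $\mathcal F\subseteq\mathcal R$ be finite. Some machine, given $p$, $\mathbf{Ex}$-identifies $f\circ\rho$ for every $f\in\mathcal R$ such that $f\in\mathcal F$ or $p$ is not short for $f$.*

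**Proof of Lemma 1:** Let $b$ bound $\mathrm{MinProg}$ on $\mathcal F$. On input $p$ and $(f\circ\rho)|^n$, compute the set $S_n$ of those $c\le\max(b,\beta_n(p))$ for which no $x\le n$ satisfies both $\Phi_c(\rho(x))\le n$ and $\varphi_c(\rho(x))\ne f(\rho(x))$. Output a program, depending only on $S_n$, which on input $x$ runs $\varphi_c(\rho(x))$ for all $c\in S_n$ in parallel and returns the first value found.

Eventually $S_n$ equals $\{c\le\max(b,\beta(p))\mid\varphi_c\subseteq f\}$. This set contains a program for $f$, so the final conjecture computes $f\circ\rho$. □

The second lemma builds a function that defeats finitely many machines and spoils all of its short programs. The next definition describes how a program is spoiled.

**Definition 9**

(a) A *trap* on a tree $T$ consists of an infinite recursive set $E$, a recursive sequence $(D_n)_{n\in E}$ of finite nonempty intervals, and a recursive *reply* procedure. The procedure takes $n\in E$, a string $\sigma\in T$ with $|\sigma|\le n$, and a finite function $\theta$ with domain contained in $D_n$. It returns a proper extension of $\sigma$ in $T$.

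(b) $f$ *catches $p$ in the trap to within* $1/k$ iff, for infinitely many $n\in E$, $f$ extends the reply to some $(n,\sigma,\theta)$ such that $\theta\subseteq\varphi_p$ and $\varphi_p$ converges on at most $\mathrm{card}(D_n)/k$ elements of $D_n-\mathrm{domain}(\theta)$.

Intuitively, $f$ infinitely often gets to reply after seeing nearly all the predictions that $p$ will ever make on $D_n$.

**Lemma 2** *Let a tree $T$, a nonempty finite collection of traps on $T$, an encoding $\pi$, a program $q$, and integers $i\ge0$, $k\ge1$ be given. There is a recursive $f\in[T]$ with the following properties.*

*(a) None of $\mathbf M_0,\dots,\mathbf M_i$, given $q$, $\mathbf{Bc}^i$-identifies $f\circ\pi$.*

*(b) Every program that is short for $f$ is caught by $f$ in each trap to within $1/k$.*

*(c) If $j\le i$ and $\mathbf M_j$, given $q$, converges on $f\circ\pi$, then its final program is caught in the same way.*

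**Proof of Lemma 2:** We define partial recursive *moves*, each of which properly extends a string in $T$, and then play finitely many of them in rotation. Write $h_j(\tau,n)=\mathbf M_j(q,(\tau\circ\pi)|^n)$. This is defined when $\tau$ is defined on all of $\pi([0,n])$.

*Moves against machines.* For $j\le i$, the move $\mu_j$, applied to $\sigma$, searches for a proper extension $\tau\in T$, a number $n\ge|\sigma|$, and $i+1$ numbers $x$ such that $\pi(x)<|\tau|$ and

$$\varphi_{h_j(\tau,n)}(x)\downarrow\ne\tau(\pi(x)).$$

The move $\mu'_j$ searches instead for a proper extension $\tau\in T$ and an $n\ge|\sigma|$ such that $h_j(\tau,n)$ and $h_j(\tau,n+1)$ are defined and different. Each move returns the first $\tau$ it finds.

We need the following fact.

> $(*)$ If $g\in[T]$ extends $\sigma$ and $\mathbf M_j$, given $q$, $\mathbf{Bc}^i$-identifies $g\circ\pi$, then $\mu_j(\sigma)$ is defined.

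To see this, choose $n\ge|\sigma|$ such that the program $h_j(g,n)$ has cofinite domain. Take a prefix of $g$ that extends $\sigma$, covers $\pi([0,n])$, and covers $\pi(x)$ for every $x$ outside that domain. Every string of $T$ extends to one that can be continued in $T$ by both $0$ and $1$. Pass through $i+1$ such strings in succession. At each, choose a bit that contradicts the program's value at the corresponding argument. This proves $(*)$.

Now go through the moves $\mu_j,\mu'_j$ one at a time, starting with the empty string. If the move is undefined on some extension in $T$ of the current string, pass to that extension. Otherwise call the move *live*. Let $\sigma_0$ be the final string. Each live move is defined on every extension of $\sigma_0$ in $T$. Each other move is undefined on some prefix of $\sigma_0$.

*Moves against programs.* For a trap $t$, a program $p$, and an integer $0\le c\le k$, define the move $\nu_{t,p,c}$ as follows. Applied to $\sigma$, it searches for $n\in E$ with $n\ge|\sigma|$ and a finite $\theta\subseteq\varphi_p$ whose domain consists of at least $(c/k)\,\mathrm{card}(D_n)$ elements of $D_n$. It returns the reply to $(n,\sigma,\theta)$.

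Let $c(t,p)$ be the greatest $c\le k$ such that $\mathbf d(\mathrm{domain}(\varphi_p);D_n)\ge c/k$ for infinitely many $n\in E$. Then $\nu_{t,p,c(t,p)}$ is defined on all of $T$. By the maximality of $c(t,p)$, for all large $n$, any $\theta$ it finds misses at most $\mathrm{card}(D_n)/k$ elements of $D_n\cap\mathrm{domain}(\varphi_p)$. So a function built by playing this move infinitely often catches $p$ in $t$.

*The function.* Given $N$, a *table* assigns a guess in $\{0,\dots,k\}$ to each pair $(t,p)$ with $p\le N$. From $N$ and a table, we can compute a program that does the following. It starts at $\sigma_0$, plays in rotation all live moves and all the moves $\nu_{t,p,c}$ named by the table, and computes the union of the resulting strings.

There are finitely many tables for each $N$. Let $H(N)$ be the largest of the corresponding programs. Then $H$ is a total recursive function. Choose $N$ at least as large as some program for $H$, and at least as large as $\mathbf M_j(q,\tau)$ for all $j\le i$ and all strings $\tau$ of length $|\sigma_0|+1$.

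Let $f$ be computed from this $N$ and the table of true values $c(t,p)$. Every move played is defined, so $f$ is total and lies in $[T]$. It catches every $p\le N$ in every trap.

*Verification.* (a) If $\mu_j$ is live, it is played infinitely often, so infinitely many conjectures of $\mathbf M_j$ on $f\circ\pi$ have more than $i$ errors. Otherwise $\mu_j$ is undefined on a prefix of $f$, and $(*)$ applies.

(b) We have $\mathrm{MinProg}(f)\le H(N)\le\beta(N)$. Since $\beta$ is nondecreasing, every short program is less than $N$.

(c) If $\mathbf M_j$ converges, then $\mu'_j$ is not live, and so is undefined on a prefix of $\sigma_0$. The final program is therefore $h_j(f,|\sigma_0|)$, which is at most $N$. □

## 3.4 Additional Information under Every Encoding

We now come to the main theorem. Its sets $U$ and $V$ may be, for example, single points, countable sets, or open or closed subsets of $\Delta$.

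**Theorem 2** *Let $U,V\subseteq\Delta$ be nonempty countable unions of compact sets, and suppose that $u\not\sqsubseteq v$ for all $u\in U$ and $v\in V$. There is a class $\mathcal C\subseteq\mathcal R_{0,1}$ such that, for every encoding $\pi$ and every $l\in\mathbb N$,*

*(a) $\mathcal C\circ\pi\in\mathbf{Ap}^u\mathbf{Ex}$ for all $u\in U$;*

*(b) $\mathcal C\circ\pi\notin\mathbf{UAp}^v\mathbf{Bc}^l$ for all $v\in V$; and*

*(c) $\mathcal C\circ\pi\notin\mathbf{UAp}^{d'}\mathbf{Bc}^l$ whenever $(d',0)\in V$.*

Theorem 2 says that we may prescribe which grades of explanation suffice and which do not, and that one class obeys the prescription under all encodings. By Proposition 1(a), the hypothesis $u\not\sqsubseteq v$ is necessary, except possibly when $u$ is an irrational multiple of $v$.

**Proof of Theorem 2:** Write $U$ and $V$ as increasing unions of nonempty compact sets $U_i$ and $V_i$. The class $\mathcal C$ will be a union of finite classes $\mathcal C_i$. Fix $i$.

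*Rounding.* Let

$$\delta(u,v)=\max(d-d',\ de'-ed').$$

Then $u\not\sqsubseteq v$ iff $\delta(u,v)>0$. By compactness, we can fix an integer $m>i$ such that $\delta>2/m$ on $U_i\times V_i$.

For $v\in V_i$, put $r=\lceil d'm\rceil$, $w=\lfloor e'm\rfloor$, and $\hat v=(r/m,w/m)$. Here $r\ge1$. Also $r+w\le m$, because $m-w$ is an integer that is at least $d'm$. Replacing $v$ by $\hat v$ lowers each term of $\delta$ by at most $1/m$. Hence

$$\delta(u,\hat v)>1/m\quad\text{for all }u\in U_i. \tag{1}$$

In particular $\hat v\ne(1,0)$, since $\delta(u,(1,0))\le0$ for every $u$.

Only finitely many points $\hat v$ arise. The class $\mathcal C_i$ will contain one function for each such point and each $\pi\in\{\pi_0,\dots,\pi_i\}$. Fix $\hat v$ and $\pi$.

*Zones.* Let $\rho_n=\pi_{n\bmod(i+1)}$ and $y_0=0$. Given $y_n$, put $L_n=(n+1)(y_n+1)$ and $D_n=[0,L_n)$. Let $y_{n+1}$ be the least multiple of $m$ such that

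$$\pi([0,y_{n+1}))\supseteq\rho_n(D_n)\cup[0,n].$$

Then $y_{n+1}\ge L_n>y_n+n$. Put

$$Z_n=\pi([y_n,y_{n+1})),\qquad K_n=Z_n\cap\rho_n(D_n).$$

The *zones* $Z_n$ partition $\mathbb N$, and

$$\min Z_n\ge n,\qquad \mathrm{card}(\rho_n(D_n)-K_n)\le y_n<L_n/(n+1). \tag{2}$$

*The tree.* A *block* is a set of the form $\pi([sm,(s+1)m))$ with $s\in\mathbb N$. Each zone is a union of blocks. In each block $B\subseteq Z_n$, effectively choose $r+w$ elements, taking as few from $K_n$ as possible. Let $A$ be the recursive set of all chosen elements.

A uniformly random choice would take $\frac{r+w}{m}\mathrm{card}(B\cap K_n)$ elements of $K_n$ on average, and our choice takes no more. Summing over the blocks of $Z_n$ gives

$$\mathrm{card}(A\cap K_n)\le\frac{r+w}{m}L_n. \tag{3}$$

Let $T$ consist of the strings that have at most $w$ ones in $A\cap B$, for every block $B$. Zeros can always be appended. Since $\hat v\ne(1,0)$, either $w\ge1$ or every block has an element outside $A$. So a one can be placed in any untouched block, and $T$ is a tree.

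Let $\varphi_q(x)=0$ if $\pi(x)\in A$, and let $\varphi_q(x)$ be undefined otherwise.

*The traps.* For $j\le i$, trap $j$ uses the intervals $D_n$ with $n\bmod(i+1)=j$. Given $(n,\sigma,\theta)$, let

$$Q=\{z\in K_n\mid\theta(\rho_n^{-1}(z))=0\}.$$

The reply extends $\sigma$ to length $1+\max Z_n$. It places ones

- at all elements of $Q-A$, and
- at the least $\min(w,\mathrm{card}(Q\cap A\cap B))$ elements of $Q\cap A\cap B$, for each block $B\subseteq Z_n$.

All other new positions receive zeros. By (2), $\sigma$ is undefined on $Z_n$. So the reply is a proper extension of $\sigma$ and lies in $T$.

Apply Lemma 2 to these data with $k=m$, and put the resulting function $f$ into $\mathcal C_i$. This completes the construction. Claims 1 and 2 concern this $f$.

**Claim 1** *$\varphi_q$ is $\hat v$-uniform conforming with $f\circ\pi$. If $w=0$, then $\varphi_q\subseteq f\circ\pi$.*

**Proof of Claim 1:** In each interval $[sm,(s+1)m)$, $\varphi_q$ makes $r+w$ predictions. At most $w$ of them are wrong, since $f\in[T]$. □

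**Claim 2** *If $f$ catches $p$ in trap $j$ to within $1/m$, then for some real $\lambda\in[0,1]$,*

$$\mathbf d(\mathrm{Right}(\varphi_p,f\circ\pi_j))\le\frac{\lambda r+1}{m},\qquad \overline{\mathbf d}(\mathrm{Wrong}(\varphi_p,f\circ\pi_j))\ge\frac{\lambda w}{m}.$$

**Proof of Claim 2:** Consider one of the infinitely many $n$ at which $p$ is caught, together with its $\theta$ and $Q$. By (3), $\mathrm{card}(Q\cap A)=\lambda_n\frac{r+w}{m}L_n$ for some $\lambda_n\in[0,1]$.

For $0\le s\le r+w$ we have $\min(w,s)\ge ws/(r+w)$. Applying this in each block shows that $f$ has at least $\lambda_nwL_n/m$ ones in $Q\cap A$, and hence at most $\lambda_nrL_n/m$ zeros there. Each of these ones is an error of $\theta$. Therefore

$$\mathbf d(\mathrm{Wrong}(\varphi_p,f\circ\pi_j);D_n)\ge\frac{\lambda_nw}{m}.$$

Now let $x\in D_n$ and $\varphi_p(x)=f(\pi_j(x))$. At most $L_n/m$ such $x$ lie outside the domain of $\theta$. By (2), fewer than $L_n/(n+1)$ have $\pi_j(x)\notin K_n$.

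For every remaining $x$, $\theta(x)=f(\pi_j(x))$ and $\pi_j(x)\in K_n$. Since $f$ is $0$ on $K_n-Q$ and $1$ on $Q-A$, the point $\pi_j(x)$ must be a zero of $f$ in $Q\cap A$. Therefore

$$\mathbf d(\mathrm{Right}(\varphi_p,f\circ\pi_j);D_n)\le\frac{\lambda_nr+1}{m}+\frac1{n+1}.$$

The $D_n$ are initial intervals whose lengths tend to infinity. So any limit point $\lambda$ of the $\lambda_n$ is as required. □

**Claim 3** *Part (a) holds.*

**Proof of Claim 3:** Fix an encoding $\pi_j$ and $u\in U$. Choose $i_0\ge j$ with $u\in U_{i_0}$. Let $f\in\mathcal C_i$, with $i\ge i_0$, be built from $\hat v=(r/m,w/m)$.

Suppose that $p$ is short for $f$ and $\varphi_p$ is $u$-conforming with $f\circ\pi_j$. By Lemma 2(b) and Claim 2, $d\le(\lambda r+1)/m$ and $e\ge\lambda w/m$ for some $\lambda\in[0,1]$. Hence

$$d-\frac rm\le\frac1m,\qquad d\,\frac wm-e\,\frac rm\le\frac{(\lambda r+1)w-\lambda wr}{m^2}\le\frac1m.$$

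This contradicts (1). So no program for a $u$-conforming explanation of $f\circ\pi_j$ is short for $f$. Lemma 1, with $\rho=\pi_j$ and $\mathcal F=\bigcup_{i<i_0}\mathcal C_i$, now gives $\mathcal C\circ\pi_j\in\mathbf{Ap}^u\mathbf{Ex}$. □

**Claim 4** *Parts (b) and (c) hold.*

**Proof of Claim 4:** Fix $\pi$, $l$, $v\in V$, and a machine $\mathbf M_j$. Choose $i\ge\max(j,l)$ such that $v\in V_i$ and $\pi\in\{\pi_0,\dots,\pi_i\}$. Let $f\in\mathcal C_i$ and $q$ be built from $\hat v$ and $\pi$.

Since $r/m\ge d'$ and $w/m\le e'$, Claim 1 shows that $\varphi_q$ is $v$-uniform conforming with $f\circ\pi$. If $e'=0$, it is also $d'$-uniform conforming. By Lemma 2(a), $\mathbf M_j$, given $q$, does not $\mathbf{Bc}^l$-identify $f\circ\pi$. □

■ Theorem 2.

The direct strengthening of Theorem 1(a) is the following special case.

**Corollary 1** *Let $t\in(0,1]$ be real.*

*(a) Some $\mathcal C\subseteq\mathcal R_{0,1}$ satisfies, for every encoding $\pi$ and every $l\in\mathbb N$,*
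$$\mathcal C\circ\pi\in\mathbf{Ap}^{t,1-t}\mathbf{Ex}-\bigcup_{d<t}\mathbf{UAp}^d\mathbf{Bc}^l.$$

*(b) If $t<1$, some $\mathcal C\subseteq\mathcal R_{0,1}$ satisfies, for every encoding $\pi$ and every $l\in\mathbb N$,*
$$\mathcal C\circ\pi\in\Big(\bigcap_{d>t}\mathbf{Ap}^{d,1-d}\mathbf{Ex}\Big)-\mathbf{UAp}^t\mathbf{Bc}^l.$$

**Proof of Corollary 1:** For (a), take $U=\{(t,1-t)\}$ and $V=\{(d,0)\mid0<d<t\}$. For (b), take $U=\{(d,1-d)\mid t<d\le1\}$ and $V=\{(t,0)\}$. □

Two features of Corollary 1 are unavoidable.

First, the successful machine must depend noneffectively on the encoding. From an error-free explanation with infinite domain, one can compute an encoding under which that domain has density one (compare [Ast15, Corollary 1.4]). A machine that succeeded at density one, uniformly in a program for $\pi$, would therefore yield a machine that succeeds at every positive density.

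Second, the density of right predictions cannot be replaced by upper density. Consider the partial recursive function that equals $\varphi_c$ on $[n!,(n+1)!)$ whenever $n=2^c(2s+1)$. It is right about every recursive function on a set of upper density one, so such explanations would be of no help.

The next theorem removes both assumptions from Theorem 1(b). It says that an evenly spread explanation, however unreliable, can be worth more than an error-free explanation of density one.

**Theorem 3** *There is a class $\mathcal C\subseteq\mathcal R_{0,1}$ such that $\mathcal C\circ\pi\in\mathbf{UAp}^u\mathbf{Ex}-\mathbf{Ap}^1\mathbf{Bc}^l$ for every encoding $\pi$, every $u\in\Delta$, and every $l\in\mathbb N$.*

**Proof of Theorem 3:** Fix $i$ and $\pi\in\{\pi_0,\dots,\pi_i\}$, and let $\rho_n=\pi_{n\bmod(i+1)}$. Let $D_n$ be the first interval of $n+1$ numbers such that $K_n=\rho_n(D_n)$ avoids the finite set

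$$[0,n)\cup\pi([0,2^n))\cup K_0\cup\dots\cup K_{n-1}.$$

The set $K=\bigcup_nK_n$ is infinite and recursive. Let $T$ be the tree of strings whose ones all lie in $K$. Let $\varphi_q$ be $0$ off $\pi^{-1}(K)$ and undefined on it. Since $\pi^{-1}(K)$ has $O(\log^2x)$ elements below $x$, $\varphi_q$ is $1$-conforming with $f\circ\pi$ for every $f\in[T]$.

For $j\le i$, trap $j$ uses the $D_n$ with $n\bmod(i+1)=j$. The reply to $(n,\sigma,\theta)$ extends $\sigma$ to length $1+\max K_n$, with new ones exactly at the points $\rho_n(x)$ for which $\theta(x)=0$. This makes every prediction of $\theta$ wrong.

Apply Lemma 2 with $k=i+1$. Let $\mathcal C_i$ consist of the functions obtained, one for each $\pi$, and let $\mathcal C=\bigcup_i\mathcal C_i$.

As in Claim 4, Lemma 2(a) gives $\mathcal C\circ\pi\notin\mathbf{Ap}^1\mathbf{Bc}^l$. Now fix $\pi_j$ and $u$. If $i\ge j$ and $p$ is short for $f\in\mathcal C_i$, then $\mathrm{Right}(\varphi_p,f\circ\pi_j)$ has density at most $1/(i+1)$ in arbitrarily long intervals. So $\varphi_p$ is not $u$-uniform conforming with $f\circ\pi_j$ once $1/(i+1)<d$. Lemma 1 gives $\mathcal C\circ\pi_j\in\mathbf{UAp}^u\mathbf{Ex}$.

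■ Theorem 3.

Theorem 4 says that an error-free explanation of any positive density can be worth more than one that is right with uniform density one.

**Theorem 4** *There is a class $\mathcal C\subseteq\mathcal R_{0,1}$ such that $\mathcal C\circ\pi\in\mathbf{Ap}^d\mathbf{Ex}-\mathbf{UAp}^{1,0}\mathbf{Bc}^l$ for every encoding $\pi$, every $d\in(0,1]$, and every $l\in\mathbb N$.*

**Proof of Theorem 4:** Fix $i$ and $\pi\in\{\pi_0,\dots,\pi_i\}$. Define $\rho_n,y_n,D_n,Z_n,K_n$ as in the proof of Theorem 2, with $m=1$. Let $T$ be the tree of strings with at most a single one in each zone. Let $\varphi_q$ be the constant $0$. Since $y_{n+1}-y_n\to\infty$, $\varphi_q$ is $(1,0)$-uniform conforming with $f\circ\pi$ for every $f\in[T]$.

Trap $j$ again uses the $D_n$ with $n\bmod(i+1)=j$. The reply extends $\sigma$ to length $1+\max Z_n$. If some $x\in\mathrm{domain}(\theta)$ has $\rho_n(x)\in K_n$, take the least such $x$, and place at $\rho_n(x)$ the least bit different from $\theta(x)$. All other new positions receive zeros. Form $\mathcal C_i$ and $\mathcal C$ as in the proof of Theorem 3, with $k=i+1$.

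Lemma 2(a) gives $\mathcal C\circ\pi\notin\mathbf{UAp}^{1,0}\mathbf{Bc}^l$. Now suppose that $i\ge j$, that $p$ is short for $f\in\mathcal C_i$, and that $\varphi_p\subseteq f\circ\pi_j$. At each $n$ where $p$ is caught in trap $j$, no $x$ as above exists, since the reply would contradict $\varphi_p$. So (2) gives

$$\mathbf d(\mathrm{domain}(\varphi_p);D_n)\le\frac1{n+1}+\frac1{i+1}$$

for infinitely many $n$. Hence $\varphi_p$ is not $d$-conforming with $f\circ\pi_j$ once $1/(i+1)<d$. Lemma 1 gives $\mathcal C\circ\pi_j\in\mathbf{Ap}^d\mathbf{Ex}$.

■ Theorem 4.

Corollary 2 collects the resulting relationships. For rational densities, it determines every inclusion among the encoding-independent criteria. Write $\mathbf X\le\mathbf Y$ unless $\mathbf X=\mathbf{UAp}$ and $\mathbf Y=\mathbf{Ap}$.

**Corollary 2** *Let $u=(d,e)$ and $v=(d',e')$ lie in $\Delta$.*

*(a) Each of the following three inclusions holds iff $[\mathbf X\le\mathbf Y$, $d\le d'$, and $\mathbf I\subseteq\mathbf J]$:*
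$$\mathbf X^{d,1-d}\mathbf I\subseteq\mathbf Y^{d',1-d'}\mathbf J,\qquad \mathbf X^u\mathbf I\subseteq\mathbf Y^{d'}\mathbf J,\qquad \mathbf X^d\mathbf I\subseteq\mathbf Y^{d'}\mathbf J.$$

*(b) $\mathbf X^d\mathbf I\not\subseteq\mathbf Y^v\mathbf J$.*

*(c) Parts (a) and (b) remain true when $\mathbf{Inv}$ is applied to both sides of each inclusion.*

*If $u$ is not an irrational multiple of $v$, then also*

*(d) $\mathbf{Inv}(\mathbf X^u\mathbf I)\subseteq\mathbf{Inv}(\mathbf Y^v\mathbf J)\Leftrightarrow[\mathbf X\le\mathbf Y$, $u\sqsubseteq v$, and $\mathbf I\subseteq\mathbf J]$; and*

*(e) $\mathbf{Ap}^u\mathbf I\subseteq\mathbf{UAp}^v\mathbf J\Leftrightarrow[u\sqsubseteq v$ and $\mathbf I\subseteq\mathbf J]$.*

**Proof of Corollary 2:** The inclusions follow from the definitions and Proposition 1. For each noninclusion, it suffices to find a class that satisfies the left criterion under every encoding and fails the right criterion under the identity.

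Theorem 2 supplies such a class if the condition on densities fails, and Theorem 3 does so if $\mathbf X\not\le\mathbf Y$. If $\mathbf I\not\subseteq\mathbf J$, use Theorem 1(c) and the fact that $\mathbf{Inv}(\mathbf I)=\mathbf I$. For (b), use Theorem 4. □

## 3.5 Additional Information under a Fixed Encoding

For ordinary density, Proposition 1(b) diluted an explanation by changing the encoding. The next theorem shows that this change is essential. With the encoding fixed, no gain in recall compensates for a higher density of errors.

**Theorem 5** *If $e<e'$, then $\mathbf{Ap}^{d,e}\mathbf{Ex}-\bigcup_{l\in\mathbb N}\mathbf{Ap}^{d',e'}\mathbf{Bc}^l\ne\emptyset$.*

**Proof of Theorem 5:** Choose a rational $\gamma$ with $e<\gamma<e'$ and an integer $k>3/d$. Let $T$ be the tree of strings in which every prefix of length $s$ has at most $\gamma s$ ones. Let $\varphi_q$ be the constant $0$. It is $(1-\gamma,\gamma)$-conforming, and hence $(d',e')$-conforming, with every $f\in[T]$.

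There is one trap, with $E=\mathbb N$, $L_n=(n+1)^2$, and $D_n=[0,L_n)$. The reply fills the positions $x=|\sigma|,\dots,L_n-1$ in order. It places a one iff $\theta(x)=0$ and the resulting string lies in $T$. Call such a position *blocked* if $\theta(x)=0$ but it receives a zero.

For each $i$, apply Lemma 2 with $\pi$ the identity, and let $\mathcal C$ consist of the functions obtained. By Lemma 2(a), $\mathcal C\notin\mathbf{Ap}^{d',e'}\mathbf{Bc}^l$ for all $l$.

Suppose that $p$ is short for $f\in\mathcal C$ and $\varphi_p$ is $(d,e)$-conforming with $f$. Consider a large $n$ at which $p$ is caught. All but at most $n+L_n/k$ elements of $\mathrm{Right}(\varphi_p,f)\cap D_n$ are blocked. So more than $dL_n/2$ positions are blocked, and some blocked $x$ has $x+1>dL_n/2$.

Because a one could not be placed at $x$, $f$ has more than $\gamma(x+1)-1$ ones below $x$. All but at most $n$ of them are errors of $\theta$. Thus

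$$\mathbf d(\mathrm{Wrong}(\varphi_p,f);[0,x])>\gamma-\frac{n+1}{x+1}>\gamma-\frac2{d(n+1)}.$$

This happens for arbitrarily large $n$ and $x$. So $\overline{\mathbf d}(\mathrm{Wrong}(\varphi_p,f))\ge\gamma>e$, a contradiction. Lemma 1 now gives $\mathcal C\in\mathbf{Ap}^{d,e}\mathbf{Ex}$.

■ Theorem 5.

Theorems 1(c), 2, and 5 yield the following classification, for all real parameters.

**Corollary 3** *$\mathbf{Ap}^{d,e}\mathbf I\subseteq\mathbf{Ap}^{d',e'}\mathbf J\Leftrightarrow[d\le d'$, $e\ge e'$, and $\mathbf I\subseteq\mathbf J]$.*

For example, some class is identifiable from explanations of grade $(0.1,0.05)$ but not from those of grade $(0.9,0.1)$. By Proposition 1(b), every such class loses its identifiability at the first grade under some encoding.

## 3.6 Approximate Function Inference

Following [Roy86], a machine $\mathbf{Aex}^\gamma$-*identifies* $f$ iff it converges to a program $p$ with $\mathbf d(\mathrm{Right}(\varphi_p,f))\ge1-\gamma$. Additional information is added as before.

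A machine that copies an explanation of recall $d'$ succeeds whenever $\gamma\ge1-d'$. Theorem 6 says that on our class no machine can do better. It removes both assumptions from [JS91, Theorem 12].

**Theorem 6** *Let $\mathcal C$ be the class built in Theorem 2. For every encoding $\pi$, every $v\in V$, and every $\gamma<1-d'$, we have $\mathcal C\circ\pi\notin\mathbf{UAp}^v\mathbf{Aex}^\gamma$. If $e'=0$, then also $\mathcal C\circ\pi\notin\mathbf{UAp}^{d'}\mathbf{Aex}^\gamma$.*

**Proof of Theorem 6:** Given $\mathbf M_j$, choose $i$, $f$, and $q$ as in Claim 4. Since $m>i$, we may take $i$ so large that $d'+2/m<1-\gamma$. Suppose $\mathbf M_j$, given $q$, converges on $f\circ\pi$ to $p$. By Lemma 2(c), $p$ is caught in the trap belonging to $\pi$. Claim 2 gives

$$\mathbf d(\mathrm{Right}(\varphi_p,f\circ\pi))\le\frac{r+1}m\le d'+\frac2m<1-\gamma.$$

■ Theorem 6.

# 4 Conclusions

This paper asked whether the density hierarchy of partial explanations depends on their being infallible, or on the way experiments are numbered. It was shown to depend on neither. Single classes of two-valued functions witness the hierarchy, with exact real thresholds, under all encodings and with unrestricted errors. For rational densities, the encoding-independent value of a fallible explanation is ordered by its recall and precision.

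Some questions remain. We have not classified the inclusions $\mathbf{UAp}^u\mathbf I\subseteq\mathbf{UAp}^v\mathbf J$ for a fixed encoding and general error bounds. Nor have we settled the case of irrational multiples in Proposition 1, or treated language learning. Finally, our successful machines use an explanation only through the size of its program. Proposition 2 shows that the earlier coding constructions could not have sufficed. It would be interesting to know which separations survive when an explanation may be used only as a subroutine.
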